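# A Short Proof of the Binary Reduction for Randomized Roundings with Hard Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Doerr (STACS 2006) starts from a randomized rounding of $\{0,\frac12\}$ vectors that respects given hard constraints and is negatively correlated on a subset-closed family of sets. It states that applying this rounding digit by digit gives the same guarantees for all vectors in $[0,1]^n$ of finite binary length.

We give a short proof. The guarantees together amount to one family of inequalities, and this family is invariant under the change of scale that isolates a binary digit. The proof does not need the symmetry assumption of the original theorem, and it avoids a false inequality used in the original argument. We also prove the deterministic version of the reduction. For vectors of finite binary length, it turns an error constant $c$ into $O(c+c^2)$, where the previous bound was $c^{O(\log c)}$.

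## 1 Introduction and Results

An algorithm that solves a linear relaxation must afterwards replace a fractional vector $x\in[0,1]^n$ by a binary vector $y$. Raghavan and Thompson [RT87] set each $y_j$ to one with probability $x_j$, independently. By Chernoff bounds, weighted sums of the variables then change only a little.

### 1.1 Hard Constraints and Binary Digits

Some sums, such as the degrees in a bipartite graph, may not be allowed to change at all. Srinivasan [Sri01] and Gandhi, Khuller, Parthasarathy and Srinivasan [GKPS06] constructed dependent roundings that obey such hard constraints. Their roundings are negatively correlated on suitable sets of variables, which is enough for Chernoff bounds [PS97].

Doerr [Doe06, Theorem 1] gave a general reduction, building on the binary expansion method of Beck and Spencer [BS84]. To round vectors of finite binary length, it suffices to construct the rounding for $x\in\{0,\frac12\}^n$ and to apply it repeatedly to the last digit. Three properties survive this process: correct marginals, the hard constraints, and negative correlation. The sampling algorithms of [Doe06] for disjoint constraints, bipartite graphs, sequences and matrices all rest on this theorem.

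### 1.2 Earlier Proofs

The proof in [Doe06] carries each of the three properties through an induction by its own computation of conditional probabilities. For negative correlation, it pairs each outcome with its mirror image and therefore assumes a symmetric distribution. The inequality applied to these pairs is false (see Section 4).

Doerr, Friedrich, Klein and Osbild [DFKO06] adapt the argument to a matrix rounding problem, without negative correlation. They obtain the distribution of a constrained sum from its mean and its range, as we will.

The usual proof of negative correlation follows a product of coordinates through the rounding process [GKPS06]. Chekuri, Vondrák and Zenklusen [CVZ09, Lemma 4.1] formulate it for unbiased processes that change one coordinate at a time, or two with a fixed sum. Doerr and Wahlström [DW16] give a unified correctness proof for the established rounding schemes, which are built from steps of this kind. The reduction, however, treats the $\{0,\frac12\}$ rounding as a black box, and Section 4 shows that it need not decompose into such steps.

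### 1.3 Our Contribution

**One inequality for three properties.** We show that the three properties hold if and only if $E(f(y))\le f(x)$ for all $f$ in an explicit family of *test functions* (Lemma 1). This restates the definition and does not involve the algorithm.

**One identity for the induction.** A test function, regarded as a function of the last binary digit, is a positive multiple of another test function. This proves the reduction (Theorem 1), with no case distinction in the induction and no symmetry assumption. Lemma 1 and this identity are the entire proof.

**Derandomization.** The deterministic reduction [Doe06, Theorem 2] was stated without proof. Theorem 2 proves it under the same assumptions and adds a bound that is quadratic in the initial constant.

Some ingredients are familiar. Products of positive parts define the upper orthant-convex order of random vectors [SS07]. Expanding a product into monomials with non-negative coefficients is the standard way to use negative correlation, as in [PS97]. The resulting closure under adding non-negative constants is also recorded in [Sem26]. What we add is the observation that integer thresholds encode all three properties at once, in a form that does not depend on the scale.

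## 2 Randomized Roundings and Test Functions

Let $[n]=\{1,\dots,n\}$ and $t^+=\max\{t,0\}$. The notation $s\approx t$ means $s\in\{\lfloor t\rfloor,\lceil t\rceil\}$. A random variable $Y$ is a *randomized rounding* of $t\in\mathbb R$ if $Y\approx t$ with probability one and $E(Y)=t$. Equivalently, $Y$ equals $\lfloor t\rfloor+1$ with probability $t-\lfloor t\rfloor$ and $\lfloor t\rfloor$ otherwise. For vectors, both notions apply to each component.

Fix a matrix $B\in\mathbb Z^{m_B\times n}$ and a family $\mathcal S\subseteq 2^{[n]}$ that is closed under taking subsets. In [Doe06], $B$ is totally unimodular. We use only that its entries are integers.

**Definition 1** ([Doe06]). *A random vector $y\in\{0,1\}^n$ is a* randomized rounding of $x\in[0,1]^n$ with respect to $B$ and $\mathcal S$ *if*

- (A1) *$y$ is a randomized rounding of $x$;*
- (A2) *$By$ is a randomized rounding of $Bx$;*
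- (A3) *$\Pr(\forall j\in S: y_j=b)\le\prod_{j\in S}\Pr(y_j=b)$ for all $S\in\mathcal S$ and $b\in\{0,1\}$.*

Condition (A3) is trivial for $|S|\le1$. We may therefore assume that $\mathcal S$ contains all sets of size at most one.

**Definition 2.** *The* test functions *are the functions on $\mathbb R^n$ of the two kinds*

$$u\mapsto\big(\sigma(Bu)_i-k\big)^+\qquad\text{and}\qquad u\mapsto\prod_{j\in S}(\sigma u_j-k_j)^+,$$

*where $\sigma\in\{-1,1\}$, $i\in[m_B]$, $S\in\mathcal S$, and the thresholds $k$ and $k_j$ are arbitrary integers.*

**Lemma 1.** *Let $x\in[0,1]^n$. A random vector $y\in\{0,1\}^n$ satisfies (A1) to (A3) if and only if*

$$E(f(y))\le f(x)\quad\text{for every test function } f.\tag{T}$$

*Proof.* For $S\in\mathcal S$, the products $p_S(u)=\prod_{j\in S}u_j$ and $q_S(u)=\prod_{j\in S}(1-u_j)$ agree with test functions on $[0,1]^n$. Given (A1), condition (A3) is exactly (T) for these products.

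Assume (A1) to (A3). The map $t\mapsto(\sigma t-k)^+$ is affine between consecutive integers, so (A2) gives (T) with equality for the first kind. On $[0,1]^n$, a function of the second kind is zero or has the form $\prod_{j\in S}(c_j+u_j)$ or $\prod_{j\in S}(c_j+(1-u_j))$, with constants $c_j\ge0$. Multiplied out, it is a non-negative combination of the $p_T$ or the $q_T$ with $T\subseteq S$. Hence it satisfies (T).

Assume (T). The functions $p_{\{j\}}$ and $q_{\{j\}}$ give $E(y_j)=x_j$. This is (A1), and (A3) follows. The test functions $((Bu)_i-\lceil(Bx)_i\rceil)^+$ and $(\lfloor(Bx)_i\rfloor-(Bu)_i)^+$ vanish at $x$, so they vanish at $y$ with probability one. Thus $By\approx Bx$. As $E(By)=Bx$, we have (A2). □

## 3 Binary Reductions

A vector $x\in[0,1]^n$ has *binary length at most $\ell$* if $2^\ell x\in\mathbb Z^n$. The following procedure from [Doe06] rounds such a vector, given a subroutine that rounds $\{0,\frac12\}$ vectors.

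**Digit by digit rounding.** Start with $x^{(\ell)}=x$. For $r=\ell,\dots,1$, put $\delta=2^{1-r}$ and write

$$x^{(r)}=\delta(z+h)\quad\text{with } z\in\mathbb Z^n,\ h\in\{0,\tfrac12\}^n.$$

Obtain a rounding $w\approx h$ from the subroutine and set $x^{(r-1)}=\delta(z+w)$. The output is $y=x^{(0)}$.

A round fixes the coordinates that are multiples of $\delta$ and moves the others to an adjacent multiple. Hence $x^{(r-1)}$ lies in $[0,1]^n$ and has binary length at most $r-1$. In particular, $y\in\{0,1\}^n$.

### 3.1 Randomized Roundings

**Theorem 1.** *For each $h\in\{0,\frac12\}^n$, let $\Pr_h$ be the distribution of a randomized rounding of $h$ with respect to $B$ and $\mathcal S$. Let $x\in[0,1]^n$ have finite binary length. Then digit by digit rounding, with a fresh sample $w$ from $\Pr_h$ in each round, yields a randomized rounding of $x$ with respect to $B$ and $\mathcal S$.*

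This is Theorem 1 of [Doe06] without its additional hypothesis (A4), that $\Pr_h(w)=\Pr_h(2h-w)$.

*Proof.* Fix a test function $f$ and a round $r$, and condition on $x^{(r)}=\delta(z+h)$. The function $f$ is a product of some number $d$ of factors $(a\cdot u-k)^+$ with $a\in\mathbb Z^n$ and $k\in\mathbb Z$. Each factor satisfies

$$\big(a\cdot\delta(z+u)-k\big)^+=\delta\,(a\cdot u-k')^+,\qquad k'=k/\delta-a\cdot z\in\mathbb Z.\tag{1}$$

Only the thresholds have changed, so $f(\delta(z+u))=\delta^d g(u)$ for a test function $g$. By Lemma 1 applied to $h$ and $w$,

$$E\big(f(x^{(r-1)})\,\big|\,x^{(r)}\big)=\delta^dE(g(w))\le\delta^d g(h)=f(x^{(r)}).$$

Taking expectations and chaining the rounds gives $E(f(y))\le f(x)$. By Lemma 1 again, $y$ satisfies (A1) to (A3). □

For existence alone, the restriction on the binary length can be dropped.

**Corollary 1.** *If every $h\in\{0,\frac12\}^n$ has a randomized rounding with respect to $B$ and $\mathcal S$, then so does every $x\in[0,1]^n$.*

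*Proof.* Take vectors of finite binary length converging to $x$, and round them by Theorem 1. The resulting distributions on the finite set $\{0,1\}^n$ have a convergent subsequence. Test functions are continuous, so its limit satisfies (T) for $x$. □

### 3.2 Derandomizations

This subsection is not needed for Theorem 1. Let $A\in[0,1]^{m_A\times n}$, $\lambda=\ln(2m_A)$ and $c\ge0$. Call $y\in\{0,1\}^n$ a *$c$-good rounding* of $x\in[0,1]^n$ if $y\approx x$, $By\approx Bx$, and

$$|(Ax)_i-(Ay)_i|\le c\sqrt{\max\{(Ax)_i,\lambda\}\,\lambda}\quad\text{for all } i\in[m_A].$$

Put $c_r=2^{-(r-1)/2}c$ and $F(\ell,c)=\sum_{r=1}^{\ell}c_r\prod_{s=r+1}^{\ell}(1+c_s)^{1/2}$. This is the constant stated in [Doe06, Theorem 2].

**Theorem 2.** *Suppose that an algorithm computes a $c$-good rounding of every $h\in\{0,\frac12\}^n$. Let $x\in[0,1]^n$ have binary length at most $\ell$. Then digit by digit rounding, with $\ell$ calls to this algorithm, computes a $C$-good rounding of $x$, where*

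$$C=\min\big\{F(\ell,c),\ (2+\sqrt2)c+(1+\sqrt2)c^2\big\}.$$

*Proof.* Integral coordinates never change, so $y\approx x$. For integral $w$, the condition $Bw\approx Bh$ says that each test function of the first kind that vanishes at $h$ also vanishes at $w$. By (1), each such function that vanishes at $x^{(r)}$ therefore vanishes at $x^{(r-1)}$. Hence $By\approx Bx$.

Fix $i\in[m_A]$, and let $\mu_r=(Ax^{(r)})_i$ and $M_r=\max\{\mu_r,\lambda\}$. In round $r$ we have $z\ge0$ and $\delta\le1$, so $\delta\max\{(Ah)_i,\lambda\}\le M_r$. Thus

$$|\mu_{r-1}-\mu_r|\le\delta c\sqrt{\max\{(Ah)_i,\lambda\}\,\lambda}\le c_r\sqrt{M_r\lambda}.\tag{2}$$

It follows that $M_{r-1}\le M_r+c_r\sqrt{M_r\lambda}$. The right-hand side is at most $(1+c_r)M_r$, and also at most $(\sqrt{M_r}+\frac12c_r\sqrt\lambda)^2$. Iterating each bound and using $\lambda\le M_\ell$, we get

$$\sqrt{M_r/M_\ell}\le\min\Big\{\prod_{s=r+1}^{\ell}(1+c_s)^{1/2},\ \ 1+\frac12\sum_{s=r+1}^{\ell}c_s\Big\}.$$

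Insert this into (2) and sum over $r$. The first bound gives the constant $F(\ell,c)$. The second gives $\sum_rc_r+\frac12\sum_{r<s}c_rc_s$. Since $\sum_{r\ge1}c_r=(2+\sqrt2)c$ and $\sum_{r\ge1}c_r^2=2c^2$, this is at most $(2+\sqrt2)c+(1+\sqrt2)c^2$. □

Theorem 2 uses the half-integral algorithm as a black box. For the particular schemes for one cardinality constraint and for bipartite graphs, sharper direct derandomizations are known [DW09, DKW11].

## 4 Two Cautionary Examples

The following examples justify the remarks on earlier proofs in Section 1.2.

**(i) Mirror images cannot be compared pair by pair.** In our notation, the proof of (A3) in [Doe06] uses

$$\prod_{j\in S}(z_j+w_j)+\prod_{j\in S}(z_j+2h_j-w_j)\le2\prod_{j\in S}(z_j+h_j)$$

for every rounding $w$ of $h$. For $S=\{1,2\}$, $z=0$, $h=(\frac12,\frac12)$ and $w=(1,1)$, this reads $1\le\frac12$. Independent rounding produces this $w$ with probability $\frac14$, so the case does occur. By Theorem 1, the conclusion drawn there is nevertheless correct.

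**(ii) Pair steps do not cover the theorem.** Let $n=4$ and $\mathcal S=2^{[4]}$, with no hard constraints. For $h=(\frac12,\frac12,\frac12,\frac12)$, let $w$ be uniform on the eight binary vectors of odd weight. Round every other $h$ independently. Any three coordinates of $w$ are independent, the four are never all equal, and complementation preserves odd weight. So (A1) to (A4) hold.

Suppose that $w$ arose from $h$ by a finite process $u$ in $[0,1]^4$ of the following type. Depending on the past, each step selects one coordinate or two and adds $\Delta$ or $(\Delta,-\Delta)$, respectively, where $\Delta$ has conditional mean zero. A step on the pair $\{i,j\}$ lowers the expectation of $u_iu_j$ by that of $\Delta^2$, and all other steps preserve it. Since $E(w_iw_j)=\frac14$ for all $i\ne j$, every pair step is trivial. Steps on one coordinate preserve $E(u_1u_2u_3u_4)=\frac1{16}$. But $w_1w_2w_3w_4$ is always zero, a contradiction.
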